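\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{\bf Exact Multinomial Chi-Square Tests\\ Beyond Meet in the Middle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work lowers the cost of computing exact $p$-values and critical values for Pearson's chi-square test of a simple multinomial hypothesis. For sample size $n$, $m$ categories and $p$-values above a fixed threshold, Resin's acceptance region method takes $\cO(n^{(m-1)/2})$ operations, and Abraham's meet-in-the-middle method takes $\cO(n^{\lceil m/2\rceil/2}\log n)$. For even $m$ and general additive statistics, the latter exponent is optimal under the $k$-SUM hypothesis. Pearson's statistic is shown to escape this barrier: there is an absolute constant $\varepsilon>0$ such that $\cO(n^{(1/4-\varepsilon)m})$ operations suffice for every sufficiently large $m$. The algorithm is deterministic and makes no approximation, and the bound is uniform in the null hypothesis. It extends to every power divergence statistic with a positive integer index.

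The constant $\varepsilon$ is very small. A second, simpler algorithm attains the explicit exponent $m/4+1/8$ for every odd $m\geq7$. Both algorithms also yield the exact power of the test and exact chi-square $p$-values for $2\times m$ tables.
\end{abstract}

\section{Introduction}

Pearson's chi-square test is the standard tool for comparing counts with hypothesized probabilities. Its statistic is the member with index one of the power divergence family \citep{CR84}. The limiting distribution can be a poor guide when expected counts or $p$-values are small, which has motivated a long line of work on exact computation \citep[e.g.,][]{BOP92,BFT04,KN06}.

With $n$ observations in $m$ categories, summation over the sample space takes $\cO(n^{m-1})$ operations. \citet{Res23} proved that an acceptance region can be found by searching a ball around the expected counts. This gives critical values, and $p$-values above a fixed threshold, in $\cO(n^{(m-1)/2})$ operations. Recently, \citet{Abr26} obtained the bounds $\cO(n^{(m-2)/2})$ and $\cO(n^{\lceil m/2\rceil/2}\log n)$. The second one comes from meet in the middle \citep{HS74}: the outcomes in each half of the categories are listed, and the two lists are joined. Abraham also showed that, under the $k$-SUM hypothesis, its exponent is optimal for even $m$ among algorithms that handle all additive statistics $\sum_j g_j(x_j)$. This leaves open whether the exponent has to grow like $m/4$ for the statistics in common use.

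In this work, the question is answered in the negative for Pearson's statistic and for all power divergence statistics with a positive integer index. The exponent is reduced to $(1/4-\varepsilon)m$ for all large $m$, even or odd, so that the saving in the exponent grows linearly in $m$. For Pearson's statistic and every odd $m\geq7$, the exponent is also reduced from $m/4+1/4$ to $m/4+1/8$.

The starting point is an arithmetic property of the statistic. Each count ranges over about $R=\sqrt n$ relevant values, and its contribution has the form $ay^2+by$ up to a constant. Whatever $a$ and $b$ are, these $R$ numbers lie in a two-dimensional arithmetic progression with $\cO(R^3)$ elements. If a small fraction of the categories is withheld from the two lists, the join therefore falls apart into many subproblems, one for each translate of a fixed progression. In a thinly populated translate, most candidates can be discarded early. The densely populated translates are few, and they can be treated jointly at less than the cost of one fast Fourier transform each.

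Section \ref{Sec:2} fixes the setting. The results are stated and proven in Section \ref{Sec:3}, and further uses are given in Section \ref{Sec:4}. Three lemmas are proven in the appendices, which close with a comparison with related algorithms.

\section{Background on Exact Multinomial Tests}\label{Sec:2}

Let $\Omega_{m,n}=\{x\in\N_0^m\mid x_1+\ldots+x_m=n\}$, and let $\pi$ be a probability vector with $m$ positive entries. Under the null hypothesis, the counts $X$ have the probability mass function
$$f(x)=n!\prod_{j=1}^m\frac{\pi_j^{x_j}}{x_j!},\qquad x\in\Omega_{m,n}.$$
For a statistic $T$, the \emph{$p$-value} of $x$ is $p_T(x)=\P_\pi(T(X)\geq T(x))$. The statistics considered here are
$$T^\lambda(x)=\frac{2}{\lambda(\lambda+1)}\sum_{j=1}^m x_j\left(\left(\frac{x_j}{n\pi_j}\right)^\lambda-1\right),\qquad\lambda\in\N=\{1,2,\dots\}.$$
On $\Omega_{m,n}$, the case $\lambda=1$ is Pearson's statistic $T^1(x)=\sum_j(x_j-n\pi_j)^2/(n\pi_j)$.

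\subsection{Acceptance regions}

The \emph{acceptance region} at level $\alpha\in(0,1)$ is
$$A(\alpha)=\{x\in\Omega_{m,n}\mid p_T(x)>\alpha\}=\{x\in\Omega_{m,n}\mid T(x)\leq t_{1-\alpha}\},$$
where the \emph{critical value} $t_{1-\alpha}$ is the least $t$ with $\P_\pi(T(X)\leq t)\geq1-\alpha$. The region is too large to be listed within the runtimes sought here, so it is represented by its critical value. The next lemma is a version of \citet[Proposition 6 in the arXiv version]{Res23} that is uniform in $n$ and $\pi$.

\begin{Lemma}\label{Lemma:Box}
Let $T=T^\lambda$ with $\lambda\in\N$, let $\theta\in(0,1)$ and $\tau=(2m/\theta)^\lambda$. If $p_T(x)\geq\theta$, then $T(x)\leq\tau$. If $T(x)\leq\tau$, then $|x_j-n\pi_j|\leq\sqrt{\lambda\tau n}$ for all $j$.
\end{Lemma}

\begin{proof}
Put $r_j=x_j/(n\pi_j)$. Since $\sum_j n\pi_j(r_j-1)=0$ and
$$r^{\lambda+1}-r-\lambda(r-1)=(r-1)^2\sum_{l=0}^{\lambda-1}(\lambda-l)r^l,$$
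the inequalities $T^1/\lambda\leq T^\lambda\leq(\max_jr_j)^{\lambda-1}T^1$ hold on $\Omega_{m,n}$. The lower bound gives the second claim. Under the null, $T^1$ has mean $m-1$ and each $r_j$ has mean $1$. By Markov's inequality, the probability that any of these $m+1$ variables exceeds $2m/\theta$ is less than $\theta$. Hence $\P_\pi(T(X)>\tau)<\theta$, which gives the first claim.
\end{proof}

\subsection{Counting operations}

As in the bounds quoted in the introduction, real numbers are handled at unit cost. An \emph{operation} is an arithmetic operation or a comparison on real numbers, or a standard operation on integers of logarithmic length. Integer parts are only taken of real numbers of polynomial size, and they are found by bisection. An algorithm may contain finitely many fixed constants. All algorithms below are deterministic.

Implied constants may depend on $m$, $\lambda$, $\theta$ and the degree $d$ introduced below, but never on $n$, $\pi$, $x$ or $\alpha$.

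\section{Exact $p$-Values via Arithmetic Progressions}\label{Sec:3}

The main result, which is proven at the end of this section, reads as follows.

\begin{Thm}\label{Thm:Main}
Let $T=T^\lambda$ with $\lambda\in\N$. There exist $\varepsilon>0$ and $m_0\in\N$, depending only on $\lambda$, such that the following holds for every $\theta\in(0,1)$. Given $n$, $\pi$, $x\in\Omega_{m,n}$ and $\alpha\in[\theta,1)$, one can compute $t_{1-\alpha}$, and either compute $p_T(x)$ or certify that $p_T(x)<\theta$, using
\begin{enumerate}[label=\alph*)]
\item $\cO(n^{(1/4-\varepsilon)m})$ operations if $m\geq m_0$,
\item $\cO(n^{m/4+1/8}(\log n)^{\cO(1)})$ operations if $\lambda=1$ and $m\geq7$ is odd.
\end{enumerate}
\end{Thm}

The only property of $f$ that is needed is its product form. Let $[R]=\{0,\dots,R-1\}$. Given real weights $w_j\colon[R]\to\R$, an integer $0\leq n'\leq mR$ and a real polynomial
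$$q(y)=a_0+\sum_{j=1}^m\sum_{l=1}^d a_{jl}y_j^l,$$
consider the sum
\begin{equation}\label{Eq:W}
W=\sum_{\substack{y\in[R]^m,\ q(y)<0\\ y_1+\ldots+y_m=n'}}\ \prod_{j=1}^m w_j(y_j).
\end{equation}

\begin{Thm}\label{Thm:Sum}
~
\begin{enumerate}[label=\alph*)]
\item For every $d\geq2$ there exist $\varepsilon>0$ and $m_0\in\N$ such that $W$ can be computed in $\cO(R^{(1/2-2\varepsilon)m})$ operations if $m\geq m_0$.
\item Let $d=2$, let $m\geq7$ be odd, and suppose that
\begin{equation}\label{Eq:Scale}
a_{m2}>0,\qquad|a_{j2}|\leq a_{m2},\qquad|a_{j1}|\leq2Ra_{m2}\qquad\text{for all }j.
\end{equation}
Then $W$ can be computed in $\cO(R^{m/2+1/4}(\log R)^{\cO(1)})$ operations.
\end{enumerate}
\end{Thm}

From now on, $R$ is assumed to be large. The notation $A\lesssim B$ means that $A=\cO(R^\eta B)$ for every fixed $\eta>0$. Furthermore,
$$\kappa=d(d+1)\qquad\text{and}\qquad Q=R^{\kappa/2}=R\cdot R^2\cdots R^d.$$

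\subsection{Splitting a sum along progressions}

Part a) of Theorem \ref{Thm:Sum} will be reduced to sums over the solutions of a single equation. Let $c_j(y)=\sum_{l=1}^dc_{jl}y^l$ for $j=1,\dots,m$, where the $c_{jl}$ are integers of absolute value $R^{\cO(1)}$. For $0\leq i\leq m$ and $t\in\Z$, let
$$F_i(t)=\sum_{\substack{y\in[R]^i\\ c_1(y_1)+\ldots+c_i(y_i)=t}}\ \prod_{j=1}^iw_j(y_j).$$
In particular, $F_0$ is the indicator function of $\{0\}$.

\begin{Prop}\label{Prop:Eq}
There exists $\varepsilon_1=\varepsilon_1(d)>0$ such that $F_m(t)$ can be computed for any integer $t$ with $|t|\leq R^{\cO(1)}$ in $\cO(R^{(1/2-\varepsilon_1)m})$ operations, provided that $m$ is sufficiently large in terms of $d$.
\end{Prop}

The proof is completed in Section \ref{Sec:Runtime}. The function $F_i$ vanishes outside the symmetric progression
$$H_i=\Bigg\{\sum_{j=1}^i\sum_{l=1}^dc_{jl}z_{jl}\ \Bigg|\ z_{jl}\in\Z,\ |z_{jl}|\leq R^l\Bigg\},\qquad H_0=\{0\}.$$
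Write $rH_i$ for the $r$-fold sumset $H_i+\ldots+H_i$, which arises from the bounds $|z_{jl}|\leq rR^l$. Different vectors $z$ may represent the same integer. This is accounted for by the ratios
$$Q_i=|H_i|/|H_{i-1}|,$$
which satisfy $1\leq Q_i=\cO(Q)$. A set of integers is called \emph{$i$-separated} if no two distinct members differ by an element of $H_i$.

\begin{Lemma}\label{Lemma:Pack}
Let $r\in\N$ be fixed.
\begin{enumerate}[label=\alph*)]
\item The set $rH_i$ has $\cO(|H_i|)$ elements, and each of its translates contains $\cO(1)$ members of any $i$-separated set.
\item Each translate of $rH_i$ contains $\cO(Q_i)$ members of any $(i-1)$-separated set.
\item Membership in $rH_i$ can be decided in $(\log R)^{\cO(1)}$ operations.
\end{enumerate}
\end{Lemma}

\begin{proof}
a) Cut the box $|z_{jl}|\leq rR^l$ into $\cO(1)$ boxes with side lengths at most $R^l$. Any two integers represented in the same small box differ by an element of $H_i$. Both claims follow.

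b) Let $a$ run through the members in question. The sets $a+H_{i-1}$ lie in a common translate of $(r+1)H_i$. By a), this translate has $\cO(|H_i|)$ elements, and each of them is covered $\cO(1)$ times.

c) This is an integer program with at most $md$ variables and data of length $\cO(\log R)$. Integer programs with a fixed number of variables are solvable in polynomial time \citep{Len83}.
\end{proof}

A \emph{list} $u$ is a sequence of $|u|$ entries $(\gamma,\omega)$, each with a \emph{position} $\gamma\in\Z$ and a \emph{weight} $\omega\in\R$. Positions may repeat. A \emph{pair of level $i$} consists of two nonempty lists $u,v$ and an integer $o$ such that the positions of $u$ lie in $-o+2H_i$ and those of $v$ lie in $o+2H_i$. Its \emph{size} is $|u|+|v|$, and its \emph{value} is
$$\langle u,v\rangle_i=\sum_{(\gamma,\omega)\in u}\ \sum_{(\gamma',\omega')\in v}\omega\omega'F_i(\gamma+\gamma').$$
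At level $0$, the value is the product of the two total weights. A pair of level $i\geq1$ is reduced to pairs of level $i-1$ in two steps.

To \emph{cluster} $v$, go through its entries. Assign an entry to an existing center $b$ if its position lies in $b+H_{i-1}$. If there is no such center, its position becomes a new center. This partitions $v$ into clusters $v_b$. The centers are $(i-1)$-separated, so there are $\cO(Q_i)$ of them.

To \emph{push} $u$, form for each center $b$ the list $u^b$ of all entries
$$(\gamma-c_i(y),\ \omega w_i(y))\qquad\text{with }(\gamma,\omega)\in u,\ y\in[R]\text{ and }\gamma-c_i(y)\in-b+2H_{i-1}.$$
Since $F_i(t)=\sum_yw_i(y)F_{i-1}(t-c_i(y))$ and $F_{i-1}$ vanishes outside $H_{i-1}$,
\begin{equation}\label{Eq:Push}
\langle u,v\rangle_i=\sum_b\langle u^b,v_b\rangle_{i-1},\qquad\sum_b|u^b|=\cO(R|u|),\qquad\sum_b|v_b|=|v|,
\end{equation}
where the middle bound follows from Lemma \ref{Lemma:Pack} a). Terms with an empty list are dropped, and the others are pairs of level $i-1$ with $o=b$. The two steps take $\lesssim RQ(|u|+|v|)$ operations. By symmetry, one may instead cluster $u$ and push $v$.

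\subsection{Evaluating light pairs}

Pushing the two lists in turn inflates a pair of level $k$ and size $s$ to total size about $sR^{k/2}$, which is the cost of meet in the middle. This can be improved upon if the \emph{density}
$$\rho=sR^{k/2}/|H_k|$$
of the pair is small. The reason is that pushing cannot be expensive on both sides unless both lists have nearly as many clusters as possible. The next lemma, proven in Appendix \ref{App:A}, makes this precise.

\begin{Lemma}\label{Lemma:Exp}
Let $U$ and $V$ be finite, nonempty and $(i-1)$-separated. Let $E$ be the number of triples $(a,b,y)\in U\times V\times[R]$ with $a+b-c_i(y)\in3H_{i-1}$. Then
$$E=\cO(R\min\{|U|,|V|\})\qquad\text{and}\qquad\frac{E^2}{|U||V|}\lesssim R^2\left(\frac{|U||V|}{Q_i^2}\right)^{1/\kappa}.$$
\end{Lemma}

To keep both lists short, the side to be pushed is chosen by a rule of the kind introduced by \citet{Bla56} for games with vector payoffs.

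\begin{Lemma}\label{Lemma:Light}
A pair of level $k\geq1$, size $s\leq R^m$ and density $\rho$ can be evaluated in
$$\lesssim sQR^{1+k/2+3\sqrt k}\rho^{1/(4\kappa-1)}$$
operations.
\end{Lemma}

\begin{proof}
\emph{The recursion.} Let $(u,v)$ be a pair of level $i\geq1$. Cluster both lists, and group the clusters of each list by the integer part of the binary logarithm of their length. The value of the pair is a sum over the $\cO(\log^2R)$ choices of one group from each list. Each choice is treated as follows.

Find the $E$ triples of Lemma \ref{Lemma:Exp} formed by the centers of the two groups. A cluster whose center occurs in no triple contributes nothing and is deleted. If nothing remains, the choice is dropped. Otherwise, let $U$ and $V$ be the remaining centers, so that $E\geq\max\{|U|,|V|\}$, and define $\xi_1,\xi_2$ by
$$R^{\xi_1}=E/|U|,\qquad R^{\xi_2}=E/|V|.$$
Then $\xi_1,\xi_2\in[0,2]$ by Lemma \ref{Lemma:Exp}. The remaining clusters have lengths at most $2|u|/|U|$ and $2|v|/|V|$, respectively.

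Suppose that the first list is pushed against the clusters $v_b$, $b\in V$, and put $z=|V|$. Every entry of a list $u^b$ stems from a triple $(a,b,y)$ and an entry of the cluster with center $a$. Hence
$$\sum_b|u^b|\leq2\mu z,\qquad\text{where}\qquad\mu=\frac{E|u|}{|U||V|}=\frac{R^{\xi_1}|u|}{z}\geq1.$$
Cut each $u^b$ into as few pieces of length at most $\lceil\mu\rceil$ as possible, and pair each piece with $v_b$. This yields at most $3z$ pairs of level $i-1$, whose lists have lengths at most
\begin{equation}\label{Eq:Child}
2R^{\xi_1}|u|/z\qquad\text{and}\qquad2|v|/z.
\end{equation}
If the second list is pushed instead, then $z=|U|$, and the lengths are at most $2|u|/z$ and $2R^{\xi_2}|v|/z$. The new pairs are evaluated recursively. Apart from these calls, the work on $(u,v)$ is $\lesssim RQ(|u|+|v|)$. Since $|U|,|V|=\cO(Q_i)$, Lemma \ref{Lemma:Exp} gives in both cases
\begin{equation}\label{Eq:Step}
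R^{\xi_1+\xi_2}\lesssim R^2(z/Q_i)^{1/\kappa}.
\end{equation}

\emph{The choice of side.} Consider the steps that lead from the initial pair to the current one. Let $\ell_1$ be the sum of $\xi_1$ over the steps that pushed the first list, and $\ell_2$ the sum of $\xi_2$ over the other steps. Let $g$ be the sum of $\bar\xi=(\xi_1+\xi_2)/4$, and $Z$ the product of $z$, over all steps. Put $e_1=\max\{\ell_1-g,0\}$ and $e_2=\max\{\ell_2-g,0\}$. The first list is pushed next if $e_1\xi_1\leq e_2\xi_2$, and the second list otherwise. An error of $1/4$ is permitted in this comparison, so logarithms are only needed to constant precision.

If the first list is pushed, then
$$e_1\xi_1-\tfrac14\leq\sqrt{e_1e_2}\sqrt{\xi_1\xi_2}\leq(e_1+e_2)\bar\xi.$$
The new value of $e_1^2+e_2^2$ is at most $(e_1+\xi_1-\bar\xi)^2+(e_2-\bar\xi)^2$, which exceeds the old value by
$$2\big(e_1\xi_1-(e_1+e_2)\bar\xi\big)+(\xi_1-\bar\xi)^2+\bar\xi^2\leq\tfrac12+\tfrac94+1<4.$$
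The other case is symmetric. Thus $\ell_1,\ell_2\leq g+2\sqrt k$ throughout, and by \eqref{Eq:Child} every pair in the recursion satisfies
\begin{equation}\label{Eq:Size}
1\leq|u|+|v|\lesssim sR^{g+2\sqrt k}/Z.
\end{equation}

\emph{The total size.} Consider a pair of level $i$, and multiply \eqref{Eq:Step} over the $k-i$ steps leading to it. As $|H_i|=\cO(R^{\kappa i/2})$, this gives
$$R^{4\kappa g}\lesssim R^{2\kappa(k-i)}\frac{Z|H_i|}{|H_k|}\lesssim R^{2\kappa k}\frac{Z}{|H_k|}.$$
By \eqref{Eq:Size}, $Z\lesssim sR^{g+2\sqrt k}$. Hence $R^{(4\kappa-1)(g-k/2)}\lesssim R^{2\sqrt k}\rho$, and inserting this into \eqref{Eq:Size} yields
$$|u|+|v|\lesssim sR^{k/2+3\sqrt k}\rho^{1/(4\kappa-1)}/Z.$$
Each choice of groups creates at most $3z$ pairs and multiplies $Z$ by $z$. The sum of $1/Z$ over the pairs of a level therefore grows by a factor $\cO(\log^2R)$ from one level to the next, and its total over all levels is $\lesssim1$. The claim follows, since the work is $\lesssim RQ$ per entry.
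\end{proof}

\subsection{Evaluating heavy pairs}

A pair of density about one can be evaluated by a fast Fourier transform in about $|H_k|\approx sR^{k/2}$ operations, which again only matches meet in the middle. A saving is possible because all pairs of level $k$ share the function $F_k$. The following lemma is derived in Appendix \ref{App:B} from a theorem of \citet{DL20} on Fourier matrices.

\begin{Lemma}\label{Lemma:Batch}
For every $\eta\in(0,1)$ there exist $\delta\in(0,1)$ and $C\geq2$ with the following property. Let $N\geq2$ and $F\colon[2N]\to\R$, and let $u_1,v_1,\dots,u_h,v_h$ be lists with positions in $[N]$ and $S$ entries in total. Then the $h$ numbers
$$\sum_{(\gamma,\omega)\in u_j}\ \sum_{(\gamma',\omega')\in v_j}\omega\omega'F(\gamma+\gamma'),\qquad j=1,\dots,h,$$
can be computed in $\cO(SN^\eta+hN^{1-\delta}+N^C)$ operations.
\end{Lemma}

In what follows, $\delta$ and $C$ are the constants for $\eta=1/(2\kappa)$. They depend on $d$ only.

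\begin{Cor}\label{Cor:Heavy}
Any $h$ pairs of level $k$ and total size $S$ can be evaluated in
$$\lesssim SR^{k/4}+h|H_k|^{1-\delta}+Q^{Ck}$$
operations.
\end{Cor}

\begin{proof}
The set $8H_k$ has $\cO(|H_k|)$ elements, and each nonzero element has $\cO(\log R)$ prime factors. Hence some prime $N\lesssim|H_k|$ divides none of the nonzero elements. It is found by exhaustive search in $\lesssim Q^{2k}$ operations. The elements of $4H_k$ are distinct modulo $N$, so there is an $N$-periodic function $F$ that agrees with $F_k$ on $4H_k$. It can be tabulated within the same bound.

In each pair, add $o$ to the positions of the first list and subtract $o$ from those of the second. The value is unchanged, and all sums $\gamma+\gamma'$ lie in $4H_k$. Thus $F_k$ may be replaced by $F$, and the positions may be reduced modulo $N$. Now apply Lemma \ref{Lemma:Batch}, noting that $N^\eta\lesssim Q^{k\eta}=R^{k/4}$.
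\end{proof}

\subsection{Runtime complexity}\label{Sec:Runtime}

Let $k=\lfloor m/(2C\kappa)\rfloor$. A pair of level $k$ is called \emph{light} if $\rho\leq R^{-\delta k/4}$, and \emph{heavy} otherwise. Algorithm \ref{Algo:Eq} combines the two methods.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Sum the weights of the solutions of an equation.}\label{Algo:Eq}
\KwIn{Polynomials $c_1,\dots,c_m$, weights $w_1,\dots,w_m$, integer $t$}
\KwOut{$F_m(t)$}
\lIf{$t\notin H_m$}{\Return $0$}
start from the pair of level $m$ with $u=((t,1))$, $v=((0,1))$ and $o=0$\;
\For{$i=m,m-1,\dots,k+1$}{
in every pair, push the first list if $i$ is even and the second if $i$ is odd\;}
evaluate each light pair by Lemma \ref{Lemma:Light}\;
evaluate all heavy pairs together by Corollary \ref{Cor:Heavy}\;
\Return the sum of all values\;
\end{algorithm}

\begin{proof}[Proof of Proposition \ref{Prop:Eq}]
Let $m$ be so large that $k\geq1$. By \eqref{Eq:Push}, Algorithm \ref{Algo:Eq} returns $F_m(t)$, and its loop produces pairs of total size $S=\cO(R^{(m-k+1)/2})$ in $\lesssim RQS$ operations. By Lemma \ref{Lemma:Light}, the light pairs take
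$$\lesssim SQR^{1+k/2+3\sqrt k-\delta k/(16\kappa)}$$
operations. A heavy pair of size $s$ satisfies $|H_k|/s<R^{(1/2+\delta/4)k}$, and so
$$|H_k|^{1-\delta}\leq s\,(|H_k|/s)^{1-\delta}\leq sR^{k/2-\delta k/4}.$$
As $Q^{Ck}\leq R^{m/4}$, the heavy pairs take $\lesssim SR^{k/2-\delta k/4}+R^{m/4}$ operations by Corollary \ref{Cor:Heavy}. The total is
$$\lesssim R^{m/2-\delta k/(16\kappa)+3\sqrt k+(\kappa+3)/2}+R^{m/4}.$$
The first exponent is $m/2-\delta m/(32C\kappa^2)+o(m)$ as $m\to\infty$ with $d$ fixed. Hence $\varepsilon_1=\delta/(40C\kappa^2)$ has the required property.
\end{proof}

It remains to pass from a real inequality to integer equations. The next lemma is due to \citet{FT87} for rational vectors. Their argument is repeated for real vectors in Appendix \ref{App:C}.

\begin{Lemma}\label{Lemma:FT}
Let $D$ be fixed. Given $a\in\R^D$ and an integer $N\geq2$, one can find in $(\log 2N)^{\cO(1)}$ operations a vector $c\in\Z^D$ with $\Vert c\Vert_\infty\leq N^{\cO(1)}$ such that $\operatorname{sign}(c\cdot z)=\operatorname{sign}(a\cdot z)$ for all $z\in\Z^D$ with $\Vert z\Vert_1\leq N$.
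\end{Lemma}

The inequality is then removed by truncating binary digits, a standard device \citep[cf.][]{NLZ12}.

\begin{proof}[Proof of Theorem \ref{Thm:Sum} a)]
Write $q(y)=a\cdot z(y)$, where $z(y)$ collects the monomials $1$ and $y_j^l$. On $[R]^m$, the norm $\Vert z(y)\Vert_1$ is at most $N=2mdR^d$. Let $c$ be given by Lemma \ref{Lemma:FT}, let $c^{(i)}$ be $2^{-i}c$ rounded towards zero in each coordinate, and put $L_i(y)=c^{(i)}\cdot z(y)$. Then $L_0$ has the sign of $q$, $L_i$ vanishes from some $i=\cO(\log R)$ on, and $|L_i-2L_{i+1}|\leq N$. In particular, if $|L_{i+1}(y)|>N$, then $|L_i(y)|>N$ and the two signs agree.

Classify the points $y$ by the least $i\geq0$ with $|L_{i+1}(y)|\leq N$. This shows that $\{y\in[R]^m\mid q(y)<0\}$ is the disjoint union of the sets
$$\{y\in[R]^m\mid L_i(y)=h,\ L_{i+1}(y)=h'\},$$
where $|h'|\leq N$, $-3N\leq h<0$, and $h<-N$ unless $i=0$. Only $\cO(R^{2d}\log R)$ triples $(i,h,h')$ need to be considered.

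For each triple, choose an integer $B\leq R^{\cO(1)}$ that exceeds the absolute values of the three brackets in
$$\Big(\sum_jy_j-n'\Big)+B\,\big(L_i(y)-h\big)+B^2\big(L_{i+1}(y)-h'\big)=0$$
for all $y\in[R]^m$. Then the equation holds if and only if all three brackets vanish. The total weight of its solutions is of the form $F_m(t)$. By Proposition \ref{Prop:Eq}, $W$ is obtained in $\cO(R^{(1/2-\varepsilon_1)m+2d+1})$ operations. This proves the claim with $\varepsilon=\varepsilon_1/4$ and $m_0$ sufficiently large.
\end{proof}

\subsection{An odd number of categories}

For odd $m$, it suffices to withhold a single category. Two known tools are used. First, two arrays of dimensions $\cO(R)\times\cO(R^2)$ can be convolved in $R^3(\log R)^{\cO(1)}$ operations by fast polynomial multiplication. Second, all incidences between at most $g$ distinct points and at most $g$ distinct lines in the plane can be listed in $\cO(g^{4/3}(\log g)^{\cO(1)})$ operations \citep{Aga90}. They are combined by cutting a sorted list into blocks, as in the dominance algorithm of \citet{Mat91}.

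\begin{proof}[Proof of Theorem \ref{Thm:Sum} b)]
Powers of $\log R$ are suppressed in this proof. Scale $q$ so that $a_{m2}=1$. By \eqref{Eq:Scale}, $|q-a_0|\leq3mR^2$ on $[R]^m$, so it may be assumed that $|a_0|\leq4mR^2$. Let $m=2r+1$ and $q_j(y)=a_{j2}y^2+a_{j1}y$. Form two lists of $R^r$ entries, indexed by $(y_1,\dots,y_r)$ and by $(y_{r+1},\dots,y_{2r})$. Each entry records the product of its weights and, respectively, the numbers
\begin{align*}
s&=\sum_{j=1}^ry_j,&\zeta&=a_0+\sum_{j=1}^rq_j(y_j)-a_{m1}s,\\
s'&=n'-\sum_{j=r+1}^{2r}y_j,&\zeta'&=-\sum_{j=r+1}^{2r}q_j(y_j)-a_{m1}s'.
\end{align*}
The constraint in \eqref{Eq:W} forces $y_m=s'-s$, and then $q(y)=\zeta+(s'-s)^2-\zeta'$. A combination of two entries is therefore given the additional weight $w_m(s'-s)$, where $w_m$ is zero outside $[R]$.

Write $\zeta=i+\phi$ and $\zeta'=i'+\phi'$ with $i,i'\in\Z$ and $\phi,\phi'\in[0,1)$. Then $s,s'=\cO(R)$ and $i,i'=\cO(R^2)$. The inequality $q(y)<0$ holds precisely if
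$$i+(s'-s)^2<i'\qquad\text{or}\qquad\big(i+(s'-s)^2=i'\ \text{ and }\ \phi<\phi'\big).$$
The first condition and the additional weight depend only on $(s'-s,i'-i)$. After the weights of each list have been accumulated in an array indexed by $(s,i)$ or $(s',i')$, the contribution of this condition is found by one convolution.

For the second condition, sort all entries by fractional part, placing entries of the second list first in case of ties. Then $\phi<\phi'$ means that the entry of the first list comes earlier. Cut the sorted sequence into blocks of length $g=\lceil R^{9/4}\rceil$, the last of which may be shorter. As $r\geq3$, there are $\cO(R^{r-9/4})$ blocks.

Go through the blocks in order, maintaining the array of all entries of the first list in earlier blocks. Their combinations with the entries of the second list in the current block are summed by one convolution, in $\cO(R^3)$ operations.

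To treat the combinations inside a block, halve the block and recurse on both halves. This leaves the combinations of the first list in the left half with the second list in the right half. Merge entries with equal $(s,i)$, and entries with equal $(s',i')$, by adding their weights. The remaining condition reads
$$i+s^2=2s'\cdot s+(i'-s'^2).$$
It says that the point $(s,i+s^2)$ lies on the line with slope $2s'$ and intercept $i'-s'^2$. These points and lines are distinct, so the incidences can be listed, and their weights summed, in $\cO(g^{4/3})$ operations. The whole recursion costs $\cO(\sum_j2^j(g/2^j)^{4/3})=\cO(R^3)$ operations per block.

The total is $\cO(R^{r-9/4}R^3)=\cO(R^{m/2+1/4})$.
\end{proof}

\subsection{Calculating $p$-values and critical values}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
Let $\tau$ be as in Lemma \ref{Lemma:Box}, and put
$$D=\lceil\sqrt{\lambda\tau n}\,\rceil,\qquad R=2D+2,\qquad b_j=\lfloor n\pi_j\rfloor-D,\qquad n'=n-\sum_jb_j.$$
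The box $b+[R]^m$ contains all points of $\Omega_{m,n}$ with $T\leq\tau$, and hence it contains $A(\alpha)$. Let $w_j(y)=\pi_j^{b_j+y}/(b_j+y)!$ if $0\leq b_j+y\leq n$, and $w_j(y)=0$ otherwise. These weights and $n!$ are computed in $\cO(n)$ operations. Then $n!\,W$ is the null probability of the points $b+y$ of the box with $q(y)<0$.

The function $y\mapsto T(b+y)$ is a polynomial of the required form with $d=\lambda+1$. For $\lambda=1$, write it as $\sum_j(b_j+y_j-n\pi_j)^2/(n\pi_j)$, and label the categories so that $\pi_m$ is smallest. Then \eqref{Eq:Scale} holds.

If $T(x)>\tau$, then $p_T(x)<\theta$ by Lemma \ref{Lemma:Box}. Otherwise, $p_T(x)=1-n!\,W$ for $q(y)=T(b+y)-T(x)$.

For the critical value, apply Lemma \ref{Lemma:FT} with $N=2mdR^d$ to the nonconstant coefficients of $T(b+y)$. This gives an integer polynomial $L$, bounded by $R^{\cO(1)}$, which orders the points of the box exactly as $T$ does, ties included. For $\lambda=1$ it inherits \eqref{Eq:Scale}, because these inequalities are among the signs preserved by the lemma. By bisection with $q=L-h-1$, find the least integer $h$ such that the points of the box with $L\leq h$ have probability at least $1-\alpha$. As $A(\alpha)$ lies in the box, the sample points among them form $A(\alpha)$.

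The points with $L=h$ have positive probability, which is computed from two values of $W$. Repeatedly halve the range of a coordinate by setting weights to zero, and keep a half in which this probability remains positive. After $\cO(\log R)$ steps a single sample point is left, and its statistic is $t_{1-\alpha}$.

In total, $\cO(\log n)$ sums \eqref{Eq:W} with $R=\cO(\sqrt n)$ are computed. Both bounds follow from Theorem \ref{Thm:Sum}.
\end{proof}

\section{Application}\label{Sec:4}

Since Theorem \ref{Thm:Sum} admits arbitrary weights, it covers several related computations.

\begin{Cor}
Let $m$ and $\lambda$ be as in either part of Theorem \ref{Thm:Main}.
\begin{enumerate}[label=\alph*)]
\item The exact power of the test at level $\alpha\geq\theta$ against any multinomial alternative can be computed within the bound of that part.
\item If $\lambda=1$, the same bound holds for the exact conditional chi-square test in a $2\times m$ table with $n$ observations and positive margins, for $p$-values of at least $\theta$.
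\item Multinomial $p$-values of any size can be computed within the square of that bound.
\end{enumerate}
\end{Cor}

\begin{proof}
a) Once $L$ and $h$ have been found, replace $\pi$ by the alternative in the weights. For $q=L-h-1$, the power is $1-n!\,W$.

b) Let $n_1,n_2$ be the row totals and $N_1,\dots,N_m$ the column totals. Given the margins, the first row $x$ has sum $n_1$ and probability proportional to $\prod_j\binom{N_j}{x_j}$. The statistic equals
$$\frac{n^2}{n_1n_2}\sum_{j=1}^m\frac{(x_j-n_1N_j/n)^2}{N_j}$$
and has mean $(m-1)n/(n-1)\leq2m$. A $p$-value of at least $\theta$ forces it to be at most $2m/\theta$, which in turn implies $|x_j-n_1N_j/n|\leq\sqrt{2mn/\theta}$. The proof of Theorem \ref{Thm:Main} now applies, with the smallest column placed last.

c) Use the box with $b=0$ and $R=n+1$.
\end{proof}

For $2\times m$ tables, the previous bound is again $\cO(n^{\lceil m/2\rceil/2}\log n)$ \citep{Abr26}.

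\section{Concluding Remarks}

For Pearson's test, the exponent of the sample size in the cost of an exact $p$-value has been shown to grow at a rate strictly below $1/4$ per category. The conditional lower bound for general additive statistics therefore does not carry over to polynomial ones.

The results concern operation counts, and the algorithms have not been implemented. The constants $\varepsilon$ and $m_0$ inherit poor values from Lemma \ref{Lemma:Batch}, so the first algorithm is not a practical method. The second has an explicit exponent and applies from seven categories on.

No improvement is claimed for $m\leq6$ or for even $m<m_0$. The same goes for the log-likelihood ratio and probability mass statistics, which \citet{Res23} and \citet{Abr26} also treat. Their terms are not polynomials, so the progressions $H_i$ are not available. Whether the rate $1/4$ can be lowered for these statistics remains open.

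\appendix

\section{Proof of Lemma \ref{Lemma:Exp}}\label{App:A}

The proof uses Vinogradov's mean value theorem \citep[Theorem 1.1]{BDG16}. For $d\geq2$ and $\kappa=d(d+1)$, it states that the system
\begin{equation}\label{Eq:Vin}
\sum_{j=1}^\kappa(-1)^jy_j^l=z_l,\qquad l=1,\dots,d,
\end{equation}
has $\lesssim R^{\kappa/2}$ solutions $y\in[R]^\kappa$ if $z=0$. By the Cauchy--Schwarz inequality, the same bound holds for every $z\in\Z^d$. The case $d=2$, which suffices for Pearson's statistic, is classical. The theorem was used in a similar way by \citet{HKL20} to bound polynomial averages.

\begin{proof}
Write $H=H_{i-1}$. Given $y$ and one of $a,b$, there are $\cO(1)$ choices for the other by Lemma \ref{Lemma:Pack} a). This proves the first bound.

For the second bound, let $c=(c_{i1},\dots,c_{id})$ and
$$K=\{z\in\Z^d\mid|z_l|\leq\kappa R^l\text{ for all }l,\ c\cdot z\in5\kappa H\}.$$
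For each $t\in H_i$, fix a representation $t=h_t+c\cdot z_t$ with $h_t\in H$ and $|z_{t,l}|\leq R^l$. The map
$$(t,z)\mapsto(h_t-c\cdot z,\ z_t+z)$$
is injective on $H_i\times K$, since the image determines first $t$ and then $z$. Its first component lies in $(5\kappa+1)H$, and its second takes $\cO(Q)$ values. Hence $|H_i||K|=\cO(|H|Q)$, that is, $|K|=\cO(Q/Q_i)$.

Consider the following sums of indicator functions on $\Z$:
$$\varphi=\sum_{a\in U}1_{a+H},\qquad\psi=\sum_{b\in V}1_{b+H},\qquad\chi=\sum_{y\in[R]}1_{c_i(y)+5H}.$$
If $(a,b,y)$ is counted by $E$, then $(a+H)+(b+H)\subseteq c_i(y)+5H$. Parseval's identity and H\"older's inequality on $\R/\Z$ therefore give
\begin{equation}\label{Eq:Holder}
E|H|^2\leq\sum_{t,t'}\varphi(t)\psi(t')\chi(t+t')\leq\Vert\hat\varphi\Vert_\nu\Vert\hat\psi\Vert_\nu\Vert\hat\chi\Vert_\kappa,\qquad\nu=\frac{2\kappa}{\kappa-1}.
\end{equation}
By Lemma \ref{Lemma:Pack} a), $\varphi=\cO(1)$, and the sum of its values is $|U||H|$. The Hausdorff--Young inequality yields $\Vert\hat\varphi\Vert_\nu=\cO((|U||H|)^{(\kappa+1)/(2\kappa)})$, and likewise for $\psi$.

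As $\kappa$ is even, $\Vert\hat\chi\Vert_\kappa^\kappa$ is the number of solutions of
$$\sum_{j=1}^\kappa(-1)^j\big(c_i(y_j)+h_j\big)=0,\qquad y_j\in[R],\ h_j\in5H.$$
In any solution, the vector $z$ defined by \eqref{Eq:Vin} lies in $K$. Given $y$, there are at most $|5H|^{\kappa-1}$ choices of the $h_j$. Thus
$$\Vert\hat\chi\Vert_\kappa^\kappa\lesssim|K|R^{\kappa/2}|H|^{\kappa-1}\lesssim R^\kappa|H|^{\kappa-1}/Q_i.$$
When these bounds are inserted into \eqref{Eq:Holder}, the powers of $|H|$ cancel, leaving
$$E\lesssim RQ_i^{-1/\kappa}(|U||V|)^{(\kappa+1)/(2\kappa)}.$$
Squaring gives the claim.
\end{proof}

\section{Proof of Lemma \ref{Lemma:Batch}}\label{App:B}

Two published results are needed.
\begin{enumerate}[label=(\roman*)]
\item Let $\beta>0$ and $K>1$. For every sufficiently large $M$, the discrete Fourier transform matrix of order $M$ is the sum of a complex matrix of rank at most $M/K$ and a matrix with at most $M^\beta$ nonzero entries in each row and column. This is a weak form of \citet[Theorem 1.10]{DL20}.
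\item For every $\delta>0$ there is an integer $r$ such that an $M\times M$ matrix can be multiplied by an $M\times M^r$ matrix in $\cO(M^{r+1+\delta})$ operations \citep{LR83}.
\end{enumerate}
The passage from Fourier matrices to convolution matrices below follows \citet{DL20}. Expansions of Kronecker powers into sparse terms and terms of low rank are familiar from that work and from \citet{Alm21}.

\begin{proof}
Let $\beta=\eta/5$. By (i), an integer $b\geq4$ can be fixed such that $4(2b)^{4\beta}\leq b^\eta$ and the Fourier matrix of order $2b$ equals
$$\Lambda_1^\top\Lambda_2+\Sigma,$$
where $\Lambda_1$ and $\Lambda_2$ have at most $2b\cdot8^{-1/\beta}$ rows and $\Sigma$ has at most $(2b)^\beta$ nonzero entries per column. These three matrices are constants of the algorithm. Put $\ell=\lceil\log_bN\rceil$ and $\delta=1/(2\log_2b)$.

Encode each position by its $\ell$ digits in base $b$, viewed as an element of $(\Z/2b\Z)^\ell$, and identify lists with vectors indexed by this group. No wraparound occurs when two codes are added, so their sum determines the sum of the positions. Thus $F(\gamma+\gamma')$ is a function of the sum of the codes. By Fourier inversion, the required numbers are
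$$u_j^\top\Phi^\top D\Phi v_j,\qquad\Phi=(\Lambda_1^\top\Lambda_2+\Sigma)^{\otimes\ell},$$
where the diagonal matrix $D$ depends only on $F$.

Expand $\Phi=\sum_I\Phi_I$ over $I\subseteq\{1,\dots,\ell\}$, where $\Phi_I$ has the factor $\Lambda_1^\top\Lambda_2$ at the places in $I$ and $\Sigma$ elsewhere. Let $\sigma=2^\ell(2b)^{2\beta\ell+1}$, so that $\sigma^2=\cO(N^\eta)$. The matrix $\Psi=\sum_{|I|<\beta\ell}\Phi_I$ has at most $\sigma$ nonzero entries per column.

For each remaining $I$, choose $J\subseteq I$ with $|J|=\lceil\beta\ell\rceil$. Let $X_I$ and $Y_I$ be the Kronecker products with factors $\Lambda_1$ and $\Lambda_2$, respectively, at the places in $J$ and identity matrices elsewhere. Then $\Phi_I=X_I^\top K_IY_I$, where $K_I$ has identity factors at the places in $J$ and the factors of $\Phi_I$ elsewhere. Both $X_I$ and $Y_I$ have at most $(2b/8)^\ell$ rows and at most $(2b)^{\beta\ell+1}$ nonzero entries per column. Stacking them over $I$ gives
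$$\Phi=\Psi+X^\top KY,$$
where $K$ is block diagonal, and $X$ and $Y$ have at most $(b/2)^\ell$ rows and at most $\sigma$ nonzero entries per column. Multiplying out yields
$$\Phi^\top D\Phi=\Psi^\top D\Psi+V^\top GV,\qquad V=\begin{pmatrix}Y\\XD\Psi\end{pmatrix},\qquad G=\begin{pmatrix}K^\top XDX^\top K&K^\top\\K&0\end{pmatrix}.$$
The matrix $V$ has at most $2\sigma^2$ nonzero entries per column, and its number of rows is $M\leq2(b/2)^\ell=\cO(N^{1-2\delta})$. All these matrices are computed once, in $N^{\cO(1)}$ operations, where the exponent depends only on $\eta$.

The vectors $\Psi u_j$ and $\Psi v_j$, kept in sparse form, and the terms $(\Psi u_j)^\top D(\Psi v_j)$ take $\cO(SN^\eta)$ operations in total. The vectors $Vu_j$ and $Vv_j$ take $\cO(SN^\eta+hM)$ operations. By (ii), $G$ can be applied to all vectors $Vv_j$, in batches of $M^r$, in $\cO(hM^{1+\delta}+M^{r+2})$ operations. The final products with the vectors $Vu_j$ take $\cO(hM)$ operations. Since $M^{1+\delta}=\cO(N^{1-\delta})$, the lemma follows.
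\end{proof}

\section{Proof of Lemma \ref{Lemma:FT}}\label{App:C}

\begin{proof}
Use induction on the number of nonzero entries of $a$, with $c=0$ if $a=0$. Otherwise, scale $a$ so that $\Vert a\Vert_\infty=1$, and find by bisection a dyadic vector $\tilde a$ with $\Vert a-\tilde a\Vert_\infty\leq(4N)^{-D-1}$. By Dirichlet's approximation theorem, there are an integer $1\leq h\leq(4N)^D$ and $r\in\Z^D$ with $\Vert h\tilde a-r\Vert_\infty\leq1/(4N)$. They are found by integer programming in fixed dimension \citep{Len83}.

The vector $a'=ha-r$ satisfies $\Vert a'\Vert_\infty\leq1/(2N)$. It vanishes wherever $a$ has an entry $0$ or $\pm1$, because it is an integer there. Hence it has fewer nonzero entries than $a$. Let $c'$ be the vector obtained for $a'$, and put $c=(N\Vert c'\Vert_\infty+1)r+c'$.

Let $z\in\Z^D$ with $\Vert z\Vert_1\leq N$. If $r\cdot z\neq0$, then $a\cdot z$ and $c\cdot z$ both have the sign of $r\cdot z$. If $r\cdot z=0$, they have the signs of $a'\cdot z$ and $c'\cdot z$, which agree. As there are at most $D$ rounds, the bounds on size and runtime follow.
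\end{proof}

\section{Comparison with Related Algorithms}

Table \ref{Tab:Exp} collects the proven exponents for exact chi-square $p$-values above a fixed threshold under an arbitrary null hypothesis.

\begin{table}[ht]
\caption{Exponent of $n$ in the number of operations, ignoring logarithmic factors.}\label{Tab:Exp}
\centering
\begin{tabular}{l|ccc|c}
Method&$m=7$&$m=9$&$m=11$&large $m$\\
\hline
Full enumeration&6&8&10&$m-1$\\
\citet{Res23}&3&4&5&$(m-1)/2$\\
\citet{Abr26}&2&2.5&3&$\lceil m/2\rceil/2$\\
Theorem \ref{Thm:Main}&1.875&2.375&2.875&$(1/4-\varepsilon)m$
\end{tabular}
\end{table}

Smaller exponents are available for special hypotheses or weaker notions of exactness. Under the uniform null, Pearson's statistic takes few values, and dynamic programming is polynomial in both $m$ and $n$ \citep{BE25,Abr26}. This relies on the numbers $1/\pi_j$ being small integer multiples of a common unit, which fails, for example, for Benford's law on the nine leading digits. Methods that discretize the statistic give approximations or bounds \citep{KN06}. For $m=5$, \citet{Abr26} obtains the exponent $4/3$ when a small numerical error is allowed.

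Several related barriers for sum problems have fallen recently. \citet{AVW26} gave a subquadratic algorithm for 3SUM, and \citet{CIMY26} gave a randomized algorithm that decides integer $k$-SUM with an exponent below $\lceil k/2\rceil$ for every odd $k\geq5$. These results do not cover even $k$, on which the lower bound of \citet{Abr26} rests. For Subset Sum, which has a growing number of binary variables, meet in the middle has been beaten as well \citep[see][]{LY26}, and separate treatment of instances according to their density appears in \citet{AKKN16}. None of these algorithms is used here.

\end{document}
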